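# Rank Tolerances and the Exponential Cost of Stationarity without Linear Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A null-space method for equality constrained optimization must decide which singular values of the constraint Jacobian count as zero. We let this tolerance be a nondecreasing function $\theta$ of the constraint violation and study the resulting stopping test. The gradients are Lipschitz and the objective is bounded below; no constraint qualification is assumed.

For $\theta^2$ Lipschitz near zero, the test is a necessary optimality condition if and only if $\int_0 dt/\theta(t)$ diverges. Its limit points are always KKT points under a local error bound if and only if $\liminf_{t\downarrow0}\theta(t)/t>0$. Every tolerance with the second property has exponential worst-case cost.

For $\theta(t)=t$, and a feasible start whose value is within $D$ of the infimum of the objective, the number of first-order evaluations needed for accuracy $\varepsilon$ is $e^{D/\varepsilon}$ up to polynomial factors, in the worst case over all dimensions. The lower bound holds for all randomized algorithms, and a composite-step trust-region algorithm attains the upper bound. In the same setting, the usual $\varepsilon$-KKT conditions for inequality constraints cost $e^{(1+o(1))D/\varepsilon}$. We also give a two-variable counterexample to El-Alem's convergence theorem for the exact null space.

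## 1 Introduction

We study the problem

$$\text{(EQ)}\qquad \min f(x)\quad\text{s.t. } C(x)=0,$$

where $f:\mathbb R^n\to\mathbb R$ and $C:\mathbb R^n\to\mathbb R^m$. The columns of the $n\times m$ matrix $\nabla C(x)$ may be linearly dependent.

El-Alem (Ref. 1) proposed a convergence theory for this situation, built on the composite step of Byrd and Omojokun (Ref. 2). His algorithm stops when $\|Z^T\nabla f\|+\|\nabla C\,C\|$ is small, where $Z$ spans the null space of $\nabla C^T$. Without linear independence, that null space is unstable. Consider

$$\min x_1\quad\text{s.t. } x_2=0,\quad x_1x_2=0,\tag{1}$$

a variant of an example in Ref. 3. No feasible point is stationary. Yet the null space is trivial whenever $x_2\ne0$, so the test is passed arbitrarily near every feasible point.

Small singular values must therefore be ignored, as Ref. 1 suggests for computing multipliers. The question is how small. For $\sigma\ge0$, put

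$$\chi(x,\sigma)=\max\{-\nabla f(x)^Td:\ \|d\|\le1,\ \|\nabla C(x)^Td\|\le\sigma\}.\tag{2}$$

Then $\chi(x,0)=\|Z^T\nabla f\|$ for orthonormal $Z$. A *rank tolerance* is a continuous nondecreasing function $\theta:[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$. We study the test

$$\|C(x)\|\le\delta,\qquad \chi\big(x,\theta(\|C(x)\|)\big)\le\varepsilon.\tag{3}$$

Two conditions govern it:

$$\text{(O)}\quad\int_0^1\frac{dt}{\theta(t)}=\infty,\qquad\qquad \text{(R)}\quad\liminf_{t\downarrow0}\frac{\theta(t)}t>0 .$$

Condition (O) is Osgood's uniqueness condition for differential equations (Ref. 4). It makes the test attainable, while (R) makes it reliable (Section 5). Neither can be weakened, with the proviso for (O) that $\theta^2$ be Lipschitz near zero (Theorem 6.2). The choice $\theta(t)=t$ satisfies both. A constant tolerance violates (O), and the exact null space violates (R).

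Our main result is the worst-case cost of (3) from a feasible start. Theorems 5.4 and 6.3 give nearly matching bounds in terms of $\theta$. For $\theta(t)=t$ and $\delta=\varepsilon$, the cost is $O(\varepsilon^{-2})$ under uniform linear independence with $\nabla f$ bounded. Without linear independence it is $e^{D/\varepsilon}$, up to polynomial factors.

The closest earlier work is that of Andreani, Martínez, and Svaiter (Ref. 3). They introduced the complementary approximate KKT condition, which requires $\lambda_iC_i\to0$. They proved that an augmented Lagrangian method attains it under a Łojasiewicz-type inequality and can fail without one. Under (R), our test implies their condition in the limit, and our algorithm needs no such inequality. Convergence to KKT points under a qualification of error-bound type is studied in Ref. 5.

Polynomial bounds without a constraint qualification are known for weaker tests. Those tests scale the residual by the multiplier, allow an exit at a Fritz John or infeasible stationary point, or omit complementarity for violated constraints (see Refs. 6-10). Corollary 6.5 shows that some such weakening is unavoidable. Our lower bound is a reduction to the polynomial bound of Ref. 11 for unconstrained problems.

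Vector norms are Euclidean and matrix norms are spectral. A subscript $k$ denotes evaluation at the iterate $x_k$. With $\theta$ and $\delta$ understood, we write

$$I(\gamma)=\int_0^\delta\frac{dt}{\max\{\theta(t),\gamma\}},\qquad\gamma\ge0 .$$

Sections 2 and 3 describe the algorithm, and Section 4 lists the assumptions. Section 5 contains the convergence theory and Section 6 the lower bounds. Section 7 gives the counterexample to the theorem of Ref. 1. Section 8 discusses the scope of the results.

## 2 Description of the Algorithm

The algorithm works in stages. Each stage uses a floor $\gamma>0$ for the rank tolerance. If the violation exceeds $\delta$, the stage is abandoned and the floor is halved. Constants $\eta,\tau\in(0,1)$ are fixed throughout.

### 2.1 Terminating the Algorithm

We stop when (3) holds. The next lemma relates $\chi$ to multipliers, to perturbed Jacobians, and to the truncated SVD. Parts (i) and (ii) are close to the robust least-squares identity of Ref. 12.

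**Lemma 2.1.** At any point $x$, the following hold.

(i) $\chi(x,\sigma)=\min_\lambda\{\|\nabla f+\nabla C\lambda\|+\sigma\|\lambda\|\}$.

(ii) If $m<n$, the maximum in (2) is attained at a unit vector. It equals the largest norm of the projection of $\nabla f$ on the null space of $(\nabla C+E)^T$, over all $\|E\|\le\sigma$.

(iii) Let $Z_\sigma$ be an orthonormal basis of the null space of $\nabla C^T$ after all singular values at most $\sigma$ are set to zero. Then
$$\|Z_\sigma^T\nabla f\|\le\chi(x,\sigma),\qquad \chi(x,\sigma/3)\le\|Z_\sigma^T\nabla f\|+\|\nabla f\|/3 .$$

**Proof.** We have $\chi=\max_{\|d\|\le1}\inf_\lambda\{-(\nabla f+\nabla C\lambda)^Td+\sigma\|\lambda\|\}$, and the minimax theorem gives (i). The minimum is attained by coercivity if $\sigma>0$, and by least squares if $\sigma=0$.

For (ii), a maximizer can be extended to unit length by adding a null vector of $\nabla C^T$ of suitable sign. A unit vector $d$ is annihilated by $(\nabla C+E)^T$ for some $\|E\|\le\sigma$ exactly when $\|\nabla C^Td\|\le\sigma$; one takes $E=-dd^T\nabla C$.

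For (iii), unit vectors in the range of $Z_\sigma$ are admissible in (2). If $\|\nabla C^Td\|\le\sigma/3$, the component of $d$ orthogonal to that range has norm at most $1/3$. □

Part (ii) explains the choice $\theta(t)=t$. Rewrite the constraints as $A(y)C(y)=0$, with $A$ invertible, $A(x)=I$, and $\|A'(x)\|\le1$. The resulting changes of $\nabla C(x)$ are exactly the matrices of norm at most $\|C(x)\|$. Thus $\chi(x,\|C(x)\|)$ is the largest reduced gradient among these equivalent formulations.

### 2.2 Penalty Parameter

We use the merit function $f+r_k\|C\|$ of Ref. 2 and tie its parameter to the rank tolerance:

$$\sigma_k=\max\{\theta(\|C_k\|),\gamma\},\qquad r_k=(1-\eta)\varepsilon/\sigma_k.\tag{4}$$

The parameter therefore decreases when the violation grows. This is the familiar device of minimizing a concave penalty by reweighting (see, for example, Ref. 13).

### 2.3 Computing a Trial Step

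Let $H_k$ be a symmetric matrix, and put
$$q_k(s)=\nabla f_k^Ts+\tfrac12s^TH_ks,\qquad v_k(s)=\|C_k+\nabla C_k^Ts\| .$$

**Algorithm 2.1.** Given a radius $\Delta$:

Step 1. Let $s^n$ be the least-norm minimizer of $v_k$ on $\|s\|\le\tau\Delta$. If $q_k(s^n)+r_kv_k(s^n)>r_k\|C_k\|$, replace $s^n$ by zero.

Step 2. Let $d_k$ attain $\chi(x_k,\sigma_k)$. Choose $s^t$ with
$$\|s^t\|\le\Delta,\qquad\|\nabla C_k^Ts^t\|\le\sigma_k\Delta,\qquad q_k(s^n+s^t)\le q_k(s^n+\Delta d_k).$$
Set $s_k=s^n+s^t$.

The choice $s^t=\Delta d_k$ is always allowed, and $\|s_k\|\le2\Delta$.

### 2.4 Testing a Trial Step and Updating the Radius

The actual reduction is
$$A_k=f_k-f(x_k+s_k)+r_k\big(\|C_k\|-\|C(x_k+s_k)\|\big).$$
The step is accepted if

$$A_k\ge\tfrac12\eta\varepsilon\Delta\qquad\text{and}\qquad\|C(x_k+s_k)\|\le v_k(s_k)+\sigma_k\Delta.\tag{5}$$

After acceptance, $\Delta$ becomes $\min\{2\Delta,1/2\}$. After rejection, it is halved.

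### 2.5 Restoring Feasibility

Every stage starts from a stored point $w$, which is improved by normal steps alone.

**Algorithm 2.2.** While $\|C(w)\|>\gamma$:

Step 1. If $\nabla C(w)C(w)=0$, stop the whole computation.

Step 2. For $\Delta=1,\frac12,\frac14,\dots$, let $s$ minimize $\|C(w)+\nabla C(w)^Ts\|^2$ on $\|s\|\le\Delta$. Take the first $s$ for which $\|C\|^2$ decreases by at least half the predicted amount, and replace $w$ by $w+s$.

## 3 Trust-Region Algorithm

The components fit together as follows.

**Algorithm 3.1.**

Step 0. Given $w_0$, $\theta$, $\varepsilon>0$, and $\delta>0$, set $w=w_0$ and $\gamma=\varepsilon$.

Step 1. Apply Algorithm 2.2. Begin a stage with $k=0$, $x_0=w$, and $\Delta=1/2$.

Step 2. If $\|C_k\|>\delta$, abandon the stage, halve $\gamma$, and go to Step 1. If $x_k$ satisfies (3), stop.

Step 3. Compute $\sigma_k$ and $r_k$ by (4), and $s_k$ by Algorithm 2.1.

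Step 4. If (5) holds, set $x_{k+1}=x_k+s_k$ and increase $k$ by one. In either case, update $\Delta$ and go to Step 2.

## 4 Global Assumptions

We use the following assumptions, with a constant $L\ge\varepsilon$.

(A1) $\nabla f$ and $\nabla C$ are $L$-Lipschitz on $\mathbb R^n$, and $f$ is bounded below on $\mathbb R^n$.

(A2) $\|H_k\|\le L$ at all iterations.

(A3) $f$ and $\nabla C$ are bounded on the set of stored points $w$.

Nothing is assumed about the rank of $\nabla C$. If $w_0$ is feasible, then $w$ never changes and (A3) holds automatically. The algorithm uses neither $L$ nor $\inf f$.

## 5 Global Convergence Results

### 5.1 Termination and Cost

We begin by showing that short steps are accepted.

**Lemma 5.1.** Assume (A1)-(A2). Every trial step with $\Delta\le\Delta_\gamma:=\eta\gamma/(16L)$ is accepted.

**Proof.** Since Step 3 has been reached, $\chi(x_k,\sigma_k)>\varepsilon$. Hence
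$$q_k(s_k)\le q_k(s^n)-\varepsilon\Delta+\tfrac32L\Delta^2,\qquad v_k(s_k)\le v_k(s^n)+\sigma_k\Delta .$$
By (4) and the safeguard on $s^n$,
$$q_k(s_k)+r_kv_k(s_k)\le r_k\|C_k\|-\eta\varepsilon\Delta+\tfrac32L\Delta^2 .$$
Taylor's theorem gives
$$f(x_k+s_k)\le f_k+q_k(s_k)+4L\Delta^2,\qquad \|C(x_k+s_k)\|\le v_k(s_k)+2L\Delta^2 .$$
Both $1$ and $r_k$ are at most $\varepsilon/\gamma$, so
$$A_k\ge\eta\varepsilon\Delta-8(\varepsilon/\gamma)L\Delta^2\ge\tfrac12\eta\varepsilon\Delta .$$
The second condition in (5) follows from $2L\Delta\le\gamma\le\sigma_k$. □

Although $r_k$ varies, a single function decreases throughout a stage:
$$\Phi_\gamma(x)=f(x)+(1-\eta)\varepsilon\int_0^{\|C(x)\|}\frac{dt}{\max\{\theta(t),\gamma\}} .$$

**Lemma 5.2.** Assume (A1)-(A2), and let $W=\Phi_\gamma(w)-\inf f$. A stage starting at $w$ uses at most
$$\frac{144\,L\max\{W,\varepsilon\}}{\eta^2\varepsilon\gamma}$$
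trial steps. It can be abandoned only if $(1-\eta)\varepsilon I(\gamma)<W$.

**Proof.** The integral term is a concave function of $\|C\|$, with slope $r_k$ at $\|C_k\|$. An accepted step therefore decreases $\Phi_\gamma$ by at least $A_k$.

By Lemma 5.1, the radius never falls below $\Delta_\gamma/2$. So the number $S$ of accepted steps is at most $4W/(\eta\varepsilon\Delta_\gamma)=64LW/(\eta^2\varepsilon\gamma)$. The number of rejected steps is at most $S+\log_2(1/\Delta_\gamma)\le S+16L/(\eta\gamma)$. Adding these gives the first claim.

If $\|C_k\|>\delta$, then $\Phi_\gamma(w)\ge\Phi_\gamma(x_k)>\inf f+(1-\eta)\varepsilon I(\gamma)$. This gives the second. □

We can now prove global convergence from an arbitrary start.

**Theorem 5.3.** Assume (A1)-(A3) and (O). Either Algorithm 3.1 stops at a point satisfying (3), or $\|C(w)\|$ stays bounded away from zero while $\nabla C(w)C(w)$ reaches or tends to zero.

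**Proof.** At the start of a stage, $\|C(w)\|\le\gamma$. Hence $W\le f(w)-\inf f+\varepsilon$, which is bounded. By (O), $I(\gamma)\to\infty$ as $\gamma\to0$. Lemma 5.2 shows that there are finitely many stages, each of finite length.

It remains to consider an unending call of Algorithm 2.2, during which $\|C(w)\|>\gamma$. Put $g=\|\nabla C(w)C(w)\|$, and let $M$ bound $\|\nabla C(w)\|$. The Cauchy step shows that the predicted reduction is at least $g\min\{\Delta,g/M^2\}$. The actual reduction differs from it by $O(\Delta^2)$, uniformly in $w$. Since $g$ is bounded, the accepted radius is at least a fixed multiple of $g$, and $\|C\|^2$ decreases by at least a fixed multiple of $g^2$. Thus $g\to0$. □

From a feasible start, the same lemma bounds the total work.

**Theorem 5.4.** Assume (A1)-(A2), $C(w_0)=0$, $f(w_0)-\inf f\le D$, and $\varepsilon\le D$. Let $\gamma_*\in(0,\varepsilon]$ satisfy $(1-\eta)\varepsilon I(\gamma_*)\ge D$. Then Algorithm 3.1 reaches (3) within
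$$\frac{576\,LD}{\eta^2\varepsilon\gamma_*}$$
trial steps.

**Proof.** Every stage has $W\le D$, and a stage with $\gamma\le\gamma_*$ is not abandoned. So the last stage has $\gamma>\gamma_*/2$. Sum the geometric series of bounds in Lemma 5.2. □

On regular problems the algorithm keeps the usual order of complexity.

**Corollary 5.5.** Assume (A1)-(A2), $C(w_0)=0$, $\theta(t)=t$, and $\delta=\varepsilon$. Suppose that, wherever $\|C\|\le\varepsilon$, we have $\|\nabla f\|\le G$ and $\|\nabla C\lambda\|\ge\mu\|\lambda\|$ for all $\lambda$, with $\mu>0$. For fixed $\eta,\tau,G,\mu$, the algorithm uses $O(\varepsilon^{-2})$ trial steps.

**Proof.** Let $\gamma\le\min\{\varepsilon,\ \mu\tau/2,\ (1-\eta)\varepsilon\mu/(G+L)\}$. We show by induction that $\|C_k\|\le\gamma$ throughout the stage.

If $\|C_k\|\le\gamma$, then $\sigma_k=\gamma$ and $r_k\mu\ge G+L$. The least-norm solution of the linearized constraints has length at most $\|C_k\|/\mu$. Therefore
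$$\|C_k\|-v_k(s^n)\ge\min\{\|C_k\|,\mu\tau\Delta\}\ge\mu\|s^n\| .$$
Since $q_k(s^n)\le(G+L)\|s^n\|$, the normal component is retained. By (5) and $\Delta\le1/2$,
$$\|C_{k+1}\|\le\max\{0,\|C_k\|-\mu\tau\Delta\}+2\gamma\Delta\le\gamma .$$
The stage is thus not abandoned, and we sum as before. □

### 5.2 Limit Points

Call a feasible point $x_*$ *$\theta$-stationary* if $\chi(x_j,\theta(\|C(x_j)\|))\to0$ along some sequence $x_j\to x_*$. Accumulation points of points satisfying (3), as $\varepsilon,\delta\to0$, have this property. It is a necessary condition for optimality.

**Theorem 5.6.** Assume (A1) and (O). Every local minimizer of (EQ) is $\theta$-stationary.

**Proof.** Let $x_*$ minimize $f$ over the feasible points of a closed ball centered at $x_*$. Fix $\varepsilon>0$, and let $x_\gamma$ minimize $\Phi_\gamma(x)+\|x-x_*\|^2$ over that ball.

The minimum is at most $f(x_*)$. So (O) forces $C(x_\gamma)\to0$ as $\gamma\to0$, and then $x_\gamma\to x_*$. In particular, $x_\gamma$ is eventually interior.

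Let $d$ be admissible in (2) at $x_\gamma$, with $\sigma=\theta(\|C(x_\gamma)\|)$. A step $\alpha d$ with $\alpha>0$ raises the integral term by at most $\varepsilon\alpha+O(\alpha^2)$. Minimality gives
$$-\nabla f(x_\gamma)^Td\le\varepsilon+2\|x_\gamma-x_*\| .$$
Since $\varepsilon$ is arbitrary, the result follows. □

The next theorem shows what (R) guarantees. In part (iii), *definable* refers to an o-minimal structure on the real field (Ref. 14). This covers polynomials, and also analytic functions after restriction to a bounded box. The manifold property used in (ii) is due to Behling and Iusem (Ref. 15). The proof of (iii) adapts the usual argument for Thom stratifications of a scalar function (Ref. 16).

**Theorem 5.7.** Assume (A1) and (R). Let $X$ be the feasible set, and let $x_*$ be $\theta$-stationary.

(i) Let $\xi$ be a vector field, continuous at $x_*$, with $\|\nabla C^T\xi\|\le K\|C\|$ near $x_*$. Then $\nabla f(x_*)^T\xi(x_*)=0$.

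(ii) If $\operatorname{dist}(x,X)\le K\|C(x)\|$ near $x_*$, then $x_*$ is a KKT point.

(iii) If $C$ is definable, then $X$ has a finite partition into $C^1$ manifolds, depending only on $C$, such that $\nabla f(x_*)$ is normal to the manifold containing $x_*$. If $f$ is also definable, it takes finitely many values at $\theta$-stationary points.

**Proof.** (i) By (R), for some fixed $\alpha>0$ the vectors $\pm\alpha\xi(x_j)$ are admissible in (2) for all large $j$. Pass to the limit.

(ii) Let $\hat C$ consist of components of $C$ whose gradients at $x_*$ form a basis of the range of $\nabla C(x_*)$. Near $x_*$, the set $\mathcal M=\{\hat C=0\}$ is a $C^1$ manifold containing $X$. Let $p(x)$ be a nearest point of $X$ to $x$.

For $x\in\mathcal M$ tending to $x_*$, we have $\hat C(x)=\hat C(p)=0$. Hence $\nabla\hat C(x_*)^T(x-p)=o(\|x-p\|)$. The same estimate follows for $\nabla C(x_*)^T(x-p)$, and so $C(x)=o(\|x-p\|)$. The error bound forces $x=p$. Thus $X=\mathcal M$ near $x_*$.

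Given $d$ with $\nabla C(x_*)^Td=0$, let $\xi(x)$ be its projection on the tangent space of $\mathcal M$ at $p(x)$. Then $\xi(x)\to d$ as $x\to x_*$, and
$$\|\nabla C(x)^T\xi(x)\|\le L\|x-p(x)\|\,\|d\|\le LK\|d\|\,\|C(x)\| .$$
Part (i) gives $\nabla f(x_*)^Td=0$, which is the KKT condition.

(iii) We use cell decomposition, monotonicity, and definable choice (Ref. 14), together with the following fact.

*If $\varphi(s,t)$ is bounded and definable, and $\varphi_0(s)=\lim_{t\downarrow0}\varphi(s,t)$, then $\partial_s\varphi(s,t)\to\varphi_0'(s)$ for all but finitely many $s$.*

Otherwise, after shrinking the interval of $s$ and the range of $t$, some component of $\varphi$ would be $C^1$, with $\partial_s\varphi-\varphi_0'$ of one sign and bounded away from zero. Integrating in $s$ and letting $t\downarrow0$ gives a contradiction.

Let $\mathcal N$ be the set of pairs $(x,v)$, with $x\in X$, such that for every $t>0$ there is a *witness* $(y,\lambda)$ satisfying
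$$\|y-x\|+\|\nabla C(y)\lambda-v\|+\|\lambda\|\,\|C(y)\|<t .$$
This set is definable. By Lemma 2.1(i) and (R), it contains $(x_*,-\nabla f(x_*))$.

Let $S\subset X$ be a $C^1$ cell. Call $x\in S$ *bad* if some $(x,v)\in\mathcal N$ has $v$ not normal to $S$. We claim that the bad set has smaller dimension than $S$. The partition then follows by removing the closure of the bad set and inducting on dimension.

If the claim fails, we can choose such a $v$ definably and continuously on an open part of $S$. There is then a definable $C^1$ arc $x(s)$ with $v(s)^Tx'(s)\ne0$ throughout. After shortening the arc, choose witnesses $y(s,t),\lambda(s,t)$ definably, with $C(y)$ either always zero or never zero.

In the first case, put $\omega=0$. In the second, $\|C(y(s,t))\|$ is continuous and strictly increasing in $t$ for small $t$, with limit zero. After a further shortening, we may therefore reparametrize so that $\|C(y(s,t))\|=t$, and we put $\omega=C(y)/t$.

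In both cases $C(y)=t\omega$ with $\omega$ bounded, and
$$(\nabla C(y)\lambda)^T\partial_sy=t\,\lambda^T\partial_s\omega .$$
For all but finitely many $s$, the fact above shows that the left side tends to $v^Tx'$ and that $\partial_s\omega$ stays bounded. The right side vanishes in the first case. In the second it tends to zero, because $t\|\lambda\|=\|\lambda\|\|C(y)\|\to0$. This contradiction proves the claim.

Finally, let $f$ be definable. Its critical set on each manifold is a finite union of $C^1$ cells, and $f$ is constant on each of them. □

The relative interiors of the manifolds in (iii) form an open dense subset of $X$. On that subset, $\theta$-stationarity implies stationarity on $X$ itself, however degenerate the equations are.

## 6 Lower Bounds

Most results of this section come from one pair of scalar functions.

**Lemma 6.1.** Let $\theta^2$ be $L$-Lipschitz on $[0,\delta]$. Let $a>0$, and let $\gamma\ge0$ satisfy $I(\gamma)<\infty$. There are functions $h,\phi:\mathbb R\to\mathbb R$ with $L$-Lipschitz derivatives such that:

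(i) $h(0)=0$ and $h'=\max\{\theta(\hat h),\gamma\}$, where $\hat h$ is the projection of $h$ on $[0,\delta]$;

(ii) $\phi(y)=-ay$ and $\phi'(y)=-a$ whenever $h(y)\le\delta$;

(iii) $|\phi'|\le a$ and $\inf\phi=-aI(\gamma)-a^2/(2L)$.

**Proof.** On $[0,I(\gamma)]$, let $h$ be the inverse of $t\mapsto\int_0^tds/\max\{\theta(s),\gamma\}$. Extend it affinely on both sides as a $C^1$ function. This gives (i), and $h(y)\le\delta$ exactly when $y\le I(\gamma)$.

For $y_1<y_2$, put $p_i=h'(y_i)$. Then $0\le p_1\le p_2$ and
$$p_2^2-p_1^2\le L\big(h(y_2)-h(y_1)\big)\le Lp_2(y_2-y_1).$$
Hence $p_2-p_1\le L(y_2-y_1)$.

Define $\phi$ by $\phi(0)=0$ and $\phi'(y)=\min\{0,\,-a+L\max\{0,y-I(\gamma)\}\}$. □

We first show that (R) and (O) are sharp.

**Theorem 6.2.** (i) If (R) fails, some problem satisfying (A1) and a global error bound has a $\theta$-stationary point that is not a KKT point.

(ii) If (O) fails and $\theta^2$ is Lipschitz near zero, some problem satisfying (A1) has a global minimizer but no point satisfying (3) for small $\varepsilon$ and $\delta$.

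**Proof.** (i) Take the constraints of (1) and $f=\sin x_1$. The origin is not a KKT point. At $(0,t)$, with $t>0$, we have $\|C\|=t$ and $\nabla C^Td=(d_2,td_1)$. So $\chi\le\theta(t)/t$, which tends to zero along a sequence.

(ii) Fix a small $\delta$, and apply Lemma 6.1 with $\gamma=0$ and $a=1$. The problem of minimizing $\phi(y)$ subject to $h(y)=0$ is solved by $y=0$. Wherever $|h|\le\delta$, we have $h'\le\theta(|h|)$. Thus $d=1$ is admissible in (2), and $\chi\ge1$. □

Let $\mathcal P(L,D)$ be the class of problems, in all dimensions, that satisfy (A1) and come with a feasible $w_0$ such that $f(w_0)-\inf f\le D$. An evaluation returns $f,C,\nabla f,\nabla C$ at one point.

The *cost* of a test is the least $N$ for which some randomized algorithm, on every problem in the class, evaluates a passing point within $N$ evaluations with probability at least $1/2$. The algorithm may know all the parameters.

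We use the following theorem of Carmon, Duchi, Hinder, and Sidford (Ref. 11, Theorem 2).

*There is an absolute constant $c_0>0$ with the following property. For unconstrained functions $F$, in all dimensions, with $L$-Lipschitz gradient and $F(0)-\inf F\le B$, the cost of the test $\|\nabla F\|\le\beta$ is at least $c_0LB/\beta^2$.*

Our main lower bound has the same form as Theorem 5.4.

**Theorem 6.3.** Let $\theta^2$ be $L$-Lipschitz on $[0,\delta]$, let $0<\eta<1/2$, and suppose that $3\varepsilon^2\le\eta LD$. If $\gamma>0$ satisfies $\varepsilon I(\gamma)\le(1-2\eta)D$, then the cost of (3) on $\mathcal P(L,D)$ is at least
$$\frac{c_0\eta^2LD}{2\varepsilon\gamma}-1 .$$
This holds already for $m=1$ and $\|\nabla f\|\le3\varepsilon/2$, and even if $|C|\le\delta$ is weakened to $C\le\delta$.

**Proof.** Put $a=(1+\eta)\varepsilon$ and $B=\eta D\gamma/(2a)$, and take $h,\phi$ from Lemma 6.1. Let $F$ have an $L$-Lipschitz gradient and satisfy $F(0)-\inf F\le B$. At the price of one evaluation, we add a constant so that $F(0)=B$. Then $F\ge0$.

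Define
$$f(y,z)=\phi(y),\qquad C(y,z)=h(y)+F(z),\qquad w_0=(h^{-1}(-B),0).$$
Both gradients are $L$-Lipschitz, and $w_0$ is feasible. Since $h'\ge\gamma$,
$$f(w_0)-\inf f\le\frac{aB}\gamma+aI(\gamma)+\frac{a^2}{2L}\le\frac{\eta D}2+(1-\eta)D+\frac{\eta D}2=D .$$
The problem thus belongs to $\mathcal P(L,D)$. Each of its evaluations requires one evaluation of $F$ and $\nabla F$.

Suppose that $(y,z)$ passes the test. Then $h(y)\le C\le\delta$, so $\nabla f=(-a,0)$.

If $h'(y)>\gamma$, then $h'(y)=\theta(\hat h(y))\le\theta(|C|)$, because $F\ge0$. The direction $(1,0)$ is then admissible in (2), and $\chi\ge a>\varepsilon$. This is impossible, so $h'(y)=\gamma$.

Hence $\nabla C=(\gamma,\nabla F(z))$. Projecting $\nabla f$ on the exact null space gives
$$\varepsilon\ge\chi\big((y,z),0\big)=\frac{a\|\nabla F(z)\|}{\sqrt{\gamma^2+\|\nabla F(z)\|^2}} .$$
It follows that $\|\nabla F(z)\|^2\le\gamma^2/(2\eta)$.

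An algorithm of cost $N$ for (3) therefore finds such a $z$ at cost $N+1$. The quoted theorem gives
$$N+1\ge\frac{2\eta c_0LB}{\gamma^2}=\frac{c_0\eta^2LD}{a\gamma},$$
and $a\le2\varepsilon$. □

We now specialize the two bounds. In the asymptotic statements, $L$ and $D$ are fixed and $\varepsilon\to0$.

**Corollary 6.4.** Let $\delta=\varepsilon$.

(i) For $\theta(t)=t$ and $\varepsilon\le\min\{L,D\}/3$, the cost $N$ of (3) on $\mathcal P(L,D)$ satisfies
$$\frac{c_0}{2e^3}\,\frac LD\,e^{D/\varepsilon}-1\ \le\ N\ \le\ 1+576e\,\frac{LD^3}{\varepsilon^4}\,e^{D/\varepsilon}.$$

(ii) If $\theta(t)\ge ct$ near zero, with $c>0$, the cost is at least $e^{(c-o(1))D/\varepsilon}$.

(iii) The truncated-SVD test $\|C\|\le\varepsilon$, $\|Z_\sigma^T\nabla f\|\le\varepsilon$, with $\sigma=\|C\|$, has cost $e^{\Theta(D/\varepsilon)}$.

**Proof.** For $\theta(t)=ct$ and $\gamma\le c\delta$,
$$I(\gamma)=c^{-1}\big(1+\log(c\delta/\gamma)\big).\tag{6}$$

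For (i), take $\eta=\varepsilon/D$. Use $\gamma=\varepsilon e^{3-D/\varepsilon}$ in Theorem 6.3 and $\gamma_*=\varepsilon e^{-1-D/\varepsilon}$ in Theorem 5.4.

For (ii), when $\varepsilon$ is small the test implies the one with tolerance $ct$. Apply Theorem 6.3 to the latter, with $\eta=\sqrt\varepsilon$, and use (6).

For (iii), the upper bound follows from (i) and Lemma 2.1(iii). For the lower bound, apply Theorem 6.3 with tolerance $t/3$, accuracy $2\varepsilon$, and $\eta=1/4$. The hard problems have $\|\nabla f\|\le3\varepsilon$. On them, the truncated-SVD test implies $\chi(x,\|C\|/3)\le2\varepsilon$, by Lemma 2.1(iii). □

The result carries over to inequality constraints $C(x)\le0$. There, $x$ is usually called an *$\varepsilon$-KKT point* if some $\lambda\ge0$ satisfies
$$\|\nabla f+\nabla C\lambda\|\le\varepsilon,\qquad\|C_+\|\le\varepsilon,\qquad\sum_i|\lambda_iC_i|\le\varepsilon,\tag{7}$$
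where $C_+$ is the componentwise positive part.

**Corollary 6.5.** Consider inequality constrained problems, in all dimensions, that satisfy (A1) and have a given feasible $w_0$ with $f(w_0)-\inf f\le D$. The cost of (7) is $e^{(1+o(1))D/\varepsilon}$.

**Proof.** For the lower bound, let $m=1$ and $K=\sqrt{L/(2\varepsilon)}$. By Lemma 2.1(i), the conditions (7) imply
$$C\le\varepsilon,\qquad \chi(x,K|C|)\le(K+1)\varepsilon .$$
Apply Theorem 6.3 with $\theta(t)=Kt$, $\delta=\varepsilon$, accuracy $(K+1)\varepsilon$, and $\eta=\sqrt\varepsilon$. Its hypotheses hold for small $\varepsilon$. By (6), we may choose $\gamma$ with
$$1+\log\frac{K\varepsilon}\gamma=\frac{(1-2\eta)K}{K+1}\,\frac D\varepsilon .$$
This gives the lower bound.

For the upper bound, take $\theta(t)=t$, $\delta=\varepsilon$, $\eta=\varepsilon/D$, and $\gamma=\varepsilon e^{-1-D/\varepsilon}$. At the current point, put $u=\|C_+\|$ and $\sigma=\max\{u,\gamma\}$. Maximize $-\nabla f^Td$ subject to
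$$\|d\|\le1,\qquad\|(C+\nabla C^Td)_+\|\le u+\sigma .$$
As in Lemma 2.1(i), the optimal value equals
$$\min_{\lambda\ge0}\big\{\|\nabla f+\nabla C\lambda\|+(u+\sigma)\|\lambda\|-\lambda^TC\big\}.$$
The last two terms together are at least $2\lambda^TC_+-\lambda^TC=\sum_i\lambda_i|C_i|$. So a value at most $\varepsilon$ gives the first and third conditions in (7), and we stop.

Otherwise, take the step $\Delta d$ with $\Delta=\Delta_\gamma$. Then $f$ decreases by at least $\varepsilon\Delta-L\Delta^2/2$. By convexity, $u$ increases by at most $\sigma\Delta+L\Delta^2/2$. Hence $\Phi_\gamma$, with $u$ in place of $\|C\|$, decreases by at least $\eta\varepsilon\Delta/2$.

Since $(1-\eta)\varepsilon I(\gamma)\ge D$, all iterates have $u\le\varepsilon$. There are at most $32LD/(\eta^2\varepsilon\gamma)$ steps. □

Finally, we show that $\chi$ is the smallest first-order measure that passes a simple check. Suppose that $f(y)=g^Ty$ is linear, that $C$ is smooth with a nonempty zero set, and that a unit vector $d$ satisfies
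$$\|\nabla C(y)^Td\|\le\|C(y)\|\quad\text{for all }y.\tag{8}$$
By Gronwall's inequality, the feasible set is a union of lines parallel to $d$. Every feasible point can therefore be improved at the rate $|g^Td|$.

**Theorem 6.6.** Let $m<n$, and let $T$ be any function of the data $C(x),\nabla C(x),\nabla f(x)$. Suppose that $T\ge|g^Td|$ at every point of every problem just described. Then $T\ge\chi(x,\|C(x)\|)$ for all data. In particular, the test $\|C\|\le\varepsilon$, $T\le\varepsilon$ obeys the lower bound of Corollary 6.4(i).

**Proof.** Take $x=0$ and data $c=C(0)$, $J=\nabla C(0)^T$, $g=\nabla f(0)$. Let $d$ be a unit maximizer in (2) for $\sigma=\|c\|$. Put $Q=Jdc^T/\|c\|^2$, or $Q=0$ if $c=0$. Then $\|Q\|\le1$ and $Qc=Jd$.

Choose a smooth compactly supported map $U$ with $U(0)=c$ and $U'(0)=J$, and set
$$\tilde C(y)=\exp\big(\sin(d^Ty)\,Q\big)\,U(y-dd^Ty).$$
This map has value $c$ and Jacobian $J$ at the origin, and its zero set is nonempty. Its derivative along $d$ is $\cos(d^Ty)Q\tilde C(y)$, so (8) holds. Hence $T\ge|g^Td|=\chi(0,\|c\|)$. □

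## 7 The Exact Null Space at Infeasible Limits

Theorem 5.3 says nothing about the objective at an infeasible limit. In contrast, Theorem 5.8 of Ref. 1 asserts that
$$\liminf_k\big(\|Z_k^T\nabla f_k\|+\|\nabla C_kC_k\|\big)=0$$
in all cases. Lemma 5.5 there asserts that the penalty parameter stays bounded if the algorithm does not stop. Both statements are false.

With $H_k=0$, the algorithm of Ref. 1 acts as follows.

- The normal radius is $\min\{\tau\Delta,b\|\nabla C\,C\|\}$. The tangential component lies in the exact null space and minimizes $\nabla f^Ts$ subject to $\|s\|\le\Delta$.
- The merit function is $f+r\|C\|^2$. The predicted reduction is $P=-\nabla f^Ts+rV$, where $V=\|C\|^2-\|C+\nabla C^Ts\|^2$.
- The parameter is $r=r_{k-1}$, unless $r_{k-1}\le2\nabla f^Ts/V$. In that case $r=2\nabla f^Ts/V+\rho$. Initially $r_{-1}=1$.
- A step with actual reduction $A<\eta_1P$ is rejected, and the radius becomes $\alpha_1\|s\|$. After an accepted step, the radius is reset into $[\Delta_{\min},\Delta_{\max}]$.

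**Theorem 7.1.** Let $f(x)=x_1$ and $C(x)=1+\frac12\|x\|^2$ on $\mathbb R^2$. Take $\tau=19/(5\sqrt{17})$, $b\ge3$, $\alpha_1=1/2$, $\eta_1\le1/3$, and any $\rho>0$. For sufficiently small $\nu_0>0$, start at $\nu_0(-4,1)$ with $\Delta_0=\Delta_{\min}=\Delta_{\max}=5\nu_0/2$. Then the $k$th iterate is
$$2^{-k}\nu_0\,\big(-4,(-1)^k\big),$$
$r_k\to\infty$, and $\|Z_k^T\nabla f_k\|=1/\sqrt{17}$ for every $k$.

**Proof.** Put $\nu=2^{-k}\nu_0$. We prove by induction that the iterate is as stated and that $r_k=\frac4{19\nu}(1+O(\nu))$, uniformly in $k$. By symmetry, take the current point to be $x=\nu(-4,1)$.

The reduced gradient has norm $1/\sqrt{17}$, so every trial step has length $\Delta$. The trial radii are therefore $5p\nu/2$, for $p=2^k,2^{k-1},\dots$. Each trial has $P\ge rV/2>0$.

Suppose that $p\ge8$. Then $k\ge3$, $\Delta\ge20\nu$, and $r\ge r_{k-1}\ge1/(10\nu)$. Moreover,
$$C(x+s)^2-C(x)^2\ge\Delta(\Delta-2\sqrt{17}\,\nu)\ge11\nu\Delta .$$
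Thus $A\le\Delta-1.1\Delta<0$, and the step is rejected.

For $p\in\{1,2,4\}$, the normal radius is $\tau\Delta$, and
$$s=\tfrac{19}{34}p\nu\,(4,-1)-\tfrac4{17}p\nu\,(1,4)=p\nu\,(2,-\tfrac32).$$
Here $V=19p\nu^2(1+O(\nu^2))$. The penalty update is triggered and gives $r=\frac4{19\nu}(1+O(\nu))$. Consequently,
$$P=2p\nu+O(\nu^2),\qquad A=\big(2p-\tfrac{25}{19}p^2\big)\nu+O(\nu^2).$$
The trials $p=4$ and $p=2$ are rejected. For $p=1$, we have $A/P=13/38+O(\nu)>1/3$. That step is accepted and leads to $\frac\nu2(-4,-1)$. □

All assumptions of Ref. 1 hold for this example on the open unit disc.

## 8 Concluding Remarks

Without linear independence, the choice of rank tolerance determines what a null-space test can certify. Conditions (O) and (R) leave a narrow range, which contains $t$ and, near zero, $t\log(1/t)$. Throughout that range the worst-case cost is at least exponential in $1/\varepsilon$.

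The lower bounds concern rank-tolerance tests, the complementarity conditions (7), and the measures of Theorem 6.6. They do not exclude cheaper tests that are reliable only under a constraint qualification, or only in the limit on a fixed analytic problem.

The hard problems depend on $\varepsilon$ and have exponentially many variables. Since our reduction adds only one variable, lower bounds for unconstrained problems in fixed dimension can be transferred in the same way.

We have not determined the optimal cost from an infeasible start or for convex inequality constraints. The polynomial factor in Corollary 6.4(i) also remains open.
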